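# Convergence of batch gradient learning with smoothing regularization and adaptive momentum at a learning rate independent of width and initial weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Wu and Zurada proved that backpropagation with smoothing $L_{1/2}$ regularization and adaptive momentum converges for networks with one hidden layer. Their theorem assumes that the output weights stay bounded. Its learning rate depends on that unknown bound and is $O(q^{-3/2})$ for $q$ hidden units. We prove that for tanh, and for every saturating activation with $g(0)=0$, a single constant learning rate works for all widths and all initial weights. The algorithm is unchanged, no boundedness is assumed, and the rate may exceed the inverse curvature at the initial point by an arbitrarily large factor. For analytic activations the weights converge with no assumption on the stationary points. When the smoothing parameter is small, the number of nonzero hidden units in the limit is bounded independently of $q$. For $g(0)\ne0$, a rate of order $1/q$ works for all initial weights, and this order is optimal for the logistic function.

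**Keywords:** Feedforward neural networks, Adaptive momentum, Smoothing $L_{1/2}$ regularization, Large learning rate, Convergence

## Background

Penalty terms are added to the training error of a feedforward network to keep its weights small and to reveal units that can be removed. The $L_{1/2}$ penalty of Xu et al. (2010) strongly favours sparse solutions, but it is singular at the origin. Wu et al. (2014) smoothed it and analysed the resulting batch gradient method. Fan et al. (2016) combined the smoothed penalty with the adaptive momentum of Shao and Zheng (2011) and called the algorithm BGSAM.

The theorem of Fan et al. (2016) states that the gradient tends to zero if the activation and its first two derivatives are bounded, the output weights $w_0^n$ are bounded, and

$$0<\eta<\frac1{(1+\alpha)^2(M\lambda+C_1)}.\tag{1}$$

Here $\eta$ is the learning rate, $\alpha$ is the momentum factor, and $2M\lambda$ is the curvature of the penalty at zero. The number $C_1$ grows at least like $q^{3/2}$ with the width $q$. It also involves $\sup_n\|w_0^n\|$, which itself depends on $\eta$ and on the initial weights. For convergence of the weights, the theorem further requires a compact set that contains the iterates and only finitely many stationary points.

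Some of these restrictions can be relaxed by known methods. Boundedness can be derived from a penalty (Zhang et al. 2009), and the Łojasiewicz inequality can replace finiteness of the stationary set (Absil et al. 2005). Josz et al. (2023) use the latter approach for momentum methods, with a step size that depends on a bounded set of initial points. Ibragimov and Jentzen (2026) use it for bounded trajectories of many optimizers.

Two recent results cover deep networks without a penalty. Wang (2026) sets the learning rate by a smoothness constant on a ball determined by the initial point; under Xavier scaling this constant need not involve the largest width. Mu and Klabjan (2026) allow every width and initial point. Their rate is recomputed at each step and is inversely proportional to the width and to a polynomial in the weight norm. In both works the steps are small relative to the curvature along the trajectory.

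That approach cannot give one rate for all widths and initial points. For a tanh network with zero output weights and hidden outputs of order one, the Hessian already has an eigenvalue of order $q$. Training beyond the stability threshold has been studied by Lewkowycz et al. (2020) and Haas et al. (2025). Wu et al. (2024) and Cai et al. (2024) prove that the unstable phase ends for the logistic loss on linearly separable data. The former treat linear predictors, and the latter treat two-layer networks whose activation has derivative bounded away from zero.

This paper proves that the unstable phase of BGSAM ends on every training set, at a rate independent of the initial weights and, when $g(0)=0$, of the width. To our knowledge this is new even without momentum. From Wu et al. (2024) we take the plan of using a time average to find one iterate in a stable region. The main work is to bound that average independently of $q$. We show that the penalty switches hidden units off faster than oscillations of the output weights can switch them on.

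The next section describes the algorithm. The theorem is stated in "Convergence results", and "Examples" shows how far its hypotheses are necessary. After "Conclusions", the "Appendix" gives the proof.

## Batch gradient method with smoothing $L_{1/2}$ regularization and adaptive momentum (BGSAM)

### The error function

The network has $p$ inputs, $q$ hidden units and one output, and the training set is $\{(\xi^j,O^j)\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$. Hidden unit $i$ has input weights $w_i\in\mathbb R^p$ and output weight $w_{i0}$. Put $w_0=(w_{10},\dots,w_{q0})$ and $W=(w_0,w_1,\dots,w_q)$. For an activation $g$, the squared error is

$$L(W)=\sum_{j=1}^Jg_j(t_j),\qquad g_j(t)=\tfrac12\bigl(O^j-g(t)\bigr)^2,\qquad t_j=\sum_{i=1}^qw_{i0}\,g(w_i\cdot\xi^j).\tag{2}$$

For a smoothing parameter $0<a\le1$, let

$$f(x)=\begin{cases}|x|,&|x|\ge a,\\[2pt]-\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}8,&|x|<a,\end{cases}\qquad F=f^{1/2},\qquad M=\frac{\sqrt6}{4a^{3/2}}.\tag{3}$$

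Fix $\lambda>0$. The penalty of a vector $x$ of any dimension, and the error function, are

$$P(x)=\lambda\sum_k\bigl(F(x_k)-F(0)\bigr),\qquad E(W)=L(W)+P(W).\tag{4}$$

This $E$ differs from that of Fan et al. (2016) only by an additive constant. Subscripts on $E$ and $L$ denote gradients, and $\|\cdot\|$ is the Euclidean or operator norm.

### The iteration

Let $0\le\alpha<1$, let $W^0$ and $W^1$ be arbitrary, and write $\Delta w_i^n=w_i^{n+1}-w_i^n$. For $n\ge1$ and $i=0,1,\dots,q$, BGSAM sets

$$\Delta w_i^n=-\eta E_{w_i}(W^n)+\alpha_i^n\Delta w_i^{n-1},\tag{5}$$

$$\alpha_i^n=\begin{cases}-\alpha\eta\,\dfrac{E_{w_i}(W^n)\cdot\Delta w_i^{n-1}}{\|\Delta w_i^{n-1}\|^2},&\text{if }E_{w_i}(W^n)\cdot\Delta w_i^{n-1}<0,\\[6pt]0,&\text{otherwise.}\end{cases}\tag{6}$$

The case $\alpha=0$ is the batch gradient method of Wu et al. (2014).

## Convergence results

Fix $0<\varepsilon\le1$. We use the following conditions, in which $C_*$ is supplied by the theorem.

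**(B1)** $g\in C^2(\mathbb R)$, and $g,g',g''$ are bounded.

**(B2)** $|t|^{3/2}g'(t)\to0$ as $|t|\to\infty$.

**(B3)** $\displaystyle 0<\eta\le\frac1{(1+\alpha+\varepsilon)M\lambda+C_*\bigl(1+q\,g(0)^2\bigr)}$.

Conditions (B1) and (B2) hold for tanh, arctan, erf and the logistic function. The first three vanish at zero, so for them the width does not appear in (B3).

Differentiating (2) gives

$$L_{w_{i0}}=\sum_jg_j'(t_j)g(w_i\cdot\xi^j),\qquad L_{w_i}=w_{i0}\sum_jg_j'(t_j)g'(w_i\cdot\xi^j)\xi^j\quad(i\ge1).\tag{7}$$

In particular $w_0\cdot L_{w_0}=\sum_jt_jg_j'(t_j)$. Under (B1) and (B2), $tg'(t)$ is bounded. Hence there is $K\ge1$, depending only on $g$ and the training set, such that for all $W$ and $i\ge1$,

$$\begin{gathered}L\le K,\qquad|L_{w_{i0}}|\le K,\qquad|w_0\cdot L_{w_0}|\le K,\\ \|L_{w_i}\|\le K|w_{i0}|,\qquad|w_i\cdot L_{w_i}|\le K|w_{i0}|,\\ |L_{w_{i0}}|\le K\|w_i\|\quad\text{if }g(0)=0.\end{gathered}\tag{8}$$

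**Theorem 1** *Assume (B1) and (B2). There are constants $C_*$ and $C$, depending only on $g$, the training set, $\lambda$ and $\varepsilon$, with the following property. For every $q\ge1$, $a\in(0,1]$ and $\alpha\in[0,1)$, every $\eta$ satisfying (B3), and all $W^0,W^1$, the sequence (5)–(6) satisfies (i)–(iv).*

*(i) There is an index $n_*\le C\eta^{-1}\bigl(1+\|W^1\|^2+E(W^1)\bigr)$ such that*

$$E(W^{n+1})\le E(W^n)-\frac{\varepsilon\eta}{12}\|E_W(W^n)\|^2\qquad(n\ge n_*).\tag{9}$$

*The sequence $\{W^n\}$ is bounded, and $E_W(W^n)\to0$.*

*(ii) If $g(0)=0$, then $E(W^n)+\|W^n\|\le C$ for $n\ge n_*$, and*

$$\min_{n_*\le n<n_*+T}\|E_W(W^n)\|^2\le\frac C{\eta T}\qquad(T\ge1).$$

*(iii) If $g$ is real analytic, then $W^n$ converges to a stationary point $W^*$. The same holds if the closure of $\{W^n\}$ contains only finitely many stationary points.*

*(iv) If $g(0)=0$ and $4K^2a^{3/2}<\lambda^2$, then at every stationary point, and in particular at $W^*$, all but at most $4K^2/\lambda^2$ hidden units have $w_{i0}=0$ and $w_i=0$.*

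**Remark 1** For $\alpha>0$, take $\varepsilon=\alpha$. Since $1+2\alpha<(1+\alpha)^2$ and $C_1$ grows at least like $q^{3/2}$, condition (1) implies (B3) whenever $q$ is large or $a$ is small. The only hypothesis on $g$ added to those of Fan et al. (2016) is (B2). Example 2 shows that it cannot be dropped.

**Remark 2** The proof of (i) and (ii) uses only the properties (11) of $F$ listed in Lemma 1. Part (iii) also uses that $F$ is subanalytic. These three parts therefore hold, with $M=F''(0)/2$, for the smoothed $L_r$ penalties $F=f^r$ with $\frac12\le r\le1$, and for weight decay, $F(x)=x^2/2$.

## Examples

Both examples are exact orbits of period two, along which the gradient does not tend to zero.

**Example 1 (the terms $M\lambda$ and $q\,g(0)^2$ are needed).** Suppose that (B1) holds and $g-g(0)$ is odd, as for tanh and the logistic function. Take $p=1$ and the two samples $(\pm1,g(0))$. We show that BGSAM has an orbit of period two whenever

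$$\eta>\frac1{M\lambda+q\,g(0)^2g'(0)^2}.$$

Let $W(x)$ have $w_i=0$ and $w_{i0}=x$ for all $i\ge1$, and put $t=qg(0)x$. By (7), $E_{w_i}=0$ at $W(x)$ for $i\ge1$, while

$$E_{w_{i0}}=\phi(x):=2g(0)\bigl(g(t)-g(0)\bigr)g'(t)+\lambda F'(x).$$

The function $\phi$ is odd and bounded, and $\phi'(0)=2qg(0)^2g'(0)^2+2M\lambda>2/\eta$. So $\eta\phi(x)=2x$ for some $x>0$. Start from $W^0=W(-x)$ and $W^1=W(x)$. All the coefficients (6) vanish, and the iterates alternate between these two points.

Letting $a\to0$ shows that the factor $1+\alpha+\varepsilon$ in (B3) cannot be replaced by a number below $1$. Letting $q\to\infty$ shows that the order $1/q$ is optimal for the logistic function.

**Example 2 (saturation is needed).** Let $g=\sin$, which satisfies (B1) and $g(0)=0$. Take $p=q=1$ and the single sample $(1,0)$. We show that there is an orbit of period two for every $\eta>0$.

Write $W=(v,w)$, so that $L=\frac12\sin^2(v\sin w)$. Choose $\bar w\in\frac\pi2+2\pi\mathbb N$ with $2\bar w/\eta>\lambda F'(\bar w)$. For $w$ slightly larger than $\bar w$, define $v=v(w)$ by

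$$\tfrac12\lambda\sqrt v\,|\cot w|+\lambda F'(w)=2w/\eta.$$

Then $v(w)$ is continuous and tends to infinity as $w\downarrow\bar w$. Along this curve,

$$E_v=\tfrac12\sin(2v\sin w)\sin w+\frac\lambda{2\sqrt v}$$

changes sign infinitely often. At any of its zeros, $E_w=-\frac12\lambda\sqrt v\cot w+\lambda F'(w)=2w/\eta$. Since $E$ is even in $w$, the points $(v,\pm w)$ form an orbit, again with zero momentum coefficients.

## Conclusions

For a saturating activation that vanishes at zero, BGSAM admits a constant learning rate that can be fixed before the width and the initial weights are chosen. The iterates reach a region whose size does not depend on the width, and the error decreases from then on. For analytic activations and small smoothing parameters they converge to a network with a bounded number of nonzero units. For the logistic function the best rate valid for all initial weights has order $1/q$ in the worst case.

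The constant $C_*$ depends on the geometry of the inputs and has not been optimized. As in the earlier theorem, the limit is a stationary point and need not be a minimizer. We do not know whether the width can also be removed from the learning rate when there are several hidden layers.

## Appendix

A *constant* depends only on $g$, the training set, $\lambda$ and $\varepsilon$. The letter $C$ denotes constants that may change from line to line. Saying that $\eta$ is *small* means that $\eta(1+qg(0)^2)$ is below a suitable constant. We require this finitely many times, and the requirements determine $C_*$. In particular $\eta\le1$. Condition (B3) gives

$$\eta\lambda M\le1,\qquad\frac1{1+\alpha}-\eta\lambda M\ge\theta:=\frac\varepsilon6.\tag{10}$$

We write

$$v=w_0,\quad v_i=w_{i0},\quad h(x)=xF'(x),\quad H(x)=\sum_kh(x_k),\quad Z=1+\|W^1\|^2+E(W^1).$$

The numbers $1,2,4,\dots$ are called *dyadic*. Five lemmas precede the proof.

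**Lemma 1** *The function $F$ is even and $C^2$, and $F'(x)=\kappa(x)x$, where*

$$\begin{gathered}\kappa\text{ is even, positive and nonincreasing on }[0,\infty),\qquad\kappa(0)=2M,\\ \tfrac12|x|^{-3/2}\le\kappa(x)\le1\ \text{ for }|x|\ge1,\qquad F-F(0)\le2h.\end{gathered}\tag{11}$$

*Consequently $F''\le2M$ and $|F'(x)|\le2M+|x|$, and $h(x)\le4R^2$ whenever $|x|\le R$ and $R\ge1$. For vectors of any dimension,*

$$\begin{gathered}H(x)\ge\tfrac12\min\{\|x\|^2,\|x\|^{1/2}\},\qquad\tfrac\lambda2H(x)\le P(x)\le2\lambda H(x),\\ P(x)\le\lambda M\|x\|^2,\qquad\|\nabla P(x)\|\le2\lambda M\|x\|.\end{gathered}\tag{12}$$

*Proof* The two pieces of $f$ agree to second order at $\pm a$, and $f$ is positive and increasing on $[0,\infty)$. We have $\kappa(x)=(3a^2-x^2)/(4a^3\sqrt{f(x)})$ for $|x|\le a$, and $\kappa(x)=\frac12|x|^{-3/2}$ for $|x|\ge a$. For $|x|\ge a$ we have $F=2h$. For $|x|\le a$,

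$$F(x)-F(0)\le\tfrac12\kappa(0)x^2=\tfrac{\sqrt6}2\kappa(a)x^2\le2h(x).$$

This proves (11).

Monotonicity of $\kappa$ gives $F''\le\kappa\le2M$ and $h(x)/2\le F(x)-F(0)\le Mx^2$. It also gives $H(x)\ge\kappa(\max\{1,\|x\|\})\|x\|^2$. For $|x|\le R$ we get $h(x)\le2(F(R)-F(0))\le4h(R)\le4R^2$. The remaining claims follow directly. □

The coefficients (6) can be arbitrarily large, so the momentum need not decay coordinate by coordinate. The next lemma uses the fact that its influence on the *direction* of the step does decay.

For a fixed block $i\in\{0,\dots,q\}$, put

$$x^n=w_i^n,\qquad e^n=E_{w_i}(W^n),\qquad d^n=L_{w_i}(W^n),\qquad s^n=-\Delta w_i^n/\eta,\qquad\mu_n=\alpha_i^n.$$

Thus $e^n=d^n+\nabla P(x^n)$ and $s^n=e^n+\mu_ns^{n-1}$, with $\mu_n\ge0$. Let $x(t)$ be the piecewise linear interpolation of $x^n$.

**Lemma 2** *For $n\ge1$,*

$$\|e^n\|\le\|s^n\|\le2\|e^n\|,\qquad e^n\cdot s^n\ge\frac{\|s^n\|^2}{1+\alpha},\qquad\mu_n\|s^{n-1}\|\le\tfrac12\|s^n\|.\tag{13}$$

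*Let $1\le m\le n$, and let the sums below run over $m\le k\le n$. Then*

$$\sum\|s^k\|^2\le\frac1{\theta^2}\sum\|d^k\|^2+\frac{2P(x^m)}{\theta\eta}.\tag{14}$$

*Suppose further that $\rho\ge0$ and that $y(t)$ is continuous on $[m,n+1]$. Assume, for $m\le k\le n$, that $y(k)\cdot e^k\ge-\rho\|e^k\|$ and that $\|y(t)-y(k)\|\le2\eta\|s^k\|$ on $[k,k+1]$. Then*

$$\sum y(k)\cdot e^k+\frac1\eta\int_m^{n+1}y\cdot x'\,dt\le\rho\sum\|s^k\|+5\eta\sum\|s^k\|^2+\frac{\|y(m)\|^2}\eta.\tag{15}$$

*Proof* If $\mu_n=0$, then (13) is clear. Otherwise $s^n=e^n+\alpha bu$, where $u=s^{n-1}/\|s^{n-1}\|$ and $0<b=e^n\cdot u\le\|e^n\|$. Then (13) follows from

$$\|s^n\|^2=\|e^n\|^2+(2\alpha+\alpha^2)b^2,\qquad e^n\cdot s^n=\|e^n\|^2+\alpha b^2,\qquad s^n\cdot u=(1+\alpha)b.$$

By $F''\le2M$, (10) and (13),

$$P(x^{k+1})-P(x^k)\le-\eta(e^k-d^k)\cdot s^k+\lambda M\eta^2\|s^k\|^2\le-\frac{\eta\theta}2\|s^k\|^2+\frac\eta{2\theta}\|d^k\|^2.$$

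Summing gives (14).

For (15), define $b_m=\|y(m)\|$ and $b_{k+1}=\rho+\frac12b_k+2\eta\|s^k\|$. We claim that $y(k)\cdot s^{k-1}\ge-b_k\|s^{k-1}\|$. This holds for $k=m$. If it holds for $k$, then (13) gives

$$y(k)\cdot s^k\ge y(k)\cdot e^k-\tfrac12b_k\|s^k\|\ge-(\rho+\tfrac12b_k)\|s^k\|,$$

and the claim for $k+1$ follows. Since $x'=-\eta s^k$ on $(k,k+1)$, the first of these inequalities also yields

$$y(k)\cdot e^k+\frac1\eta\int_k^{k+1}y\cdot x'\,dt\le\tfrac12b_k\|s^k\|+2\eta\|s^k\|^2.$$

Solving the recursion gives $b_k\le2\rho+2^{m-k}\|y(m)\|+4\eta\sum_{m\le l<k}2^{l-k}\|s^l\|$. By the Cauchy–Schwarz inequality,

$$\tfrac12\sum b_k\|s^k\|\le\rho\sum\|s^k\|+\|y(m)\|\Bigl(\sum\|s^k\|^2\Bigr)^{1/2}+2\eta\sum\|s^k\|^2.$$

The middle term is at most $\|y(m)\|^2/\eta+\eta\sum\|s^k\|^2$. This proves (15). □

A large hidden weight vector can receive a large update along $\xi^j$ when it is close to the hyperplane $(\xi^j)^\perp$. Such updates can increase its Euclidean norm. We therefore construct a norm that is constant along $\xi^j$ near that hyperplane. The idea is related to the perceptron cycling theorem (Block and Levin 1970) and to the boundedness theorem of Meshulam (1996), although neither result is used.

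**Lemma 3** *Let $\Xi$ consist of the nonzero inputs $\xi^j$ and the coordinate vectors of $\mathbb R^p$. There are a compact set $Y\subset\{y:\|y\|\le2\}$ and $\gamma\in(0,\frac12]$, depending only on $\Xi$, such that $N(x)=\max_{y\in Y}y\cdot x$ satisfies $\|x\|\le N(x)\le2\|x\|$. Moreover, if $x\ne0$, $y\in Y$ and $y\cdot x\ge(1-\gamma)N(x)$, then for every $\xi\in\Xi$,*

$$y\cdot\xi=0\qquad\text{or}\qquad(y\cdot\xi)(x\cdot\xi)\ge\gamma N(x).\tag{16}$$

*Proof* We may take the vectors of $\Xi$ to have length one, at the cost of changing $\gamma$. Consider the finitely many nonzero subspaces $\Gamma$ that are intersections of hyperplanes $\xi^\perp$ with $\xi\in\Xi$, including $\mathbb R^p$ itself. Let $\Pi_\Gamma$ be the orthogonal projection onto $\Gamma$. Let $5\tau\in(0,1]$ be the least nonzero value of $\|\Pi_\Gamma\xi\|^2$. Set

$$Y_\Gamma=\{y\in\Gamma:\|y\|=(1-\tau^{\dim\Gamma})^{-1/2}\},\qquad Y=\bigcup_\Gamma Y_\Gamma.$$

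The bounds on $Y$ and $N$ are immediate.

Suppose that $N(x)=y\cdot x=1$ with $y\in Y_\Gamma$, and that $\Pi_\Gamma\xi\ne0$. Put $k=\dim\Gamma$. Then $y$ is a positive multiple of $\Pi_\Gamma x$, and $\|\Pi_\Gamma x\|^2=1-\tau^k$. The subspace $\Gamma'=\Gamma\cap\xi^\perp$ has dimension $k-1$, so $\|\Pi_{\Gamma'}x\|^2\le1-\tau^{k-1}$, also when $k=1$. Hence

$$(\xi\cdot\Pi_\Gamma x)^2=\|\Pi_\Gamma\xi\|^2\bigl(\|\Pi_\Gamma x\|^2-\|\Pi_{\Gamma'}x\|^2\bigr)\ge5\tau^k(1-\tau)\ge4\tau^k.$$

On the other hand, $\|x-\Pi_\Gamma x\|^2\le\tau^k$ because $\|x\|\le1$. So $\xi\cdot x$ and $\xi\cdot\Pi_\Gamma x$ are nonzero and have the same sign. That is, $(y\cdot\xi)(x\cdot\xi)>0$.

Thus, for each pair $(\Gamma,\xi)$ with $\Pi_\Gamma\xi\ne0$, the continuous function $(y\cdot\xi)(x\cdot\xi)$ on the compact set $Y_\Gamma\times\{N=1\}$ is positive wherever $y\cdot x=1$. For small $\gamma$ it is therefore at least $\gamma$ wherever $y\cdot x\ge1-\gamma$. For the other pairs, $y\cdot\xi=0$ on $Y_\Gamma$. There are finitely many pairs, and homogeneity in $x$ completes the proof. □

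**Lemma 4** *For every $A\ge1$ there is a dyadic $V_A$ such that the following holds when $\eta$ is small. Both $V_A$ and the smallness threshold depend only on $A$ and constants. Let $x^n=w_i^n$ with $i\ge1$, let $V\ge V_A$ and $1\le m\le m'$, and suppose that*

$$N(x^m)\le2V,\qquad|v_i^k|\le2AV\quad(m\le k\le m').$$

*Put $\sigma=\lambda\eta V^{-1/2}/42$. Then for $m\le n\le m'$,*

$$N(x^n)<V\qquad\text{or}\qquad N(x^n)\le N(x^m)+V/2-\sigma(n-m).\tag{17}$$

*In particular $N(x^n)\le3V$ on $[m,m']$. The number of $n\in[m,m']$ with $N(x^n)\ge V$ is at most $CV^{3/2}/\eta$, with $C$ independent of $A$, and it is zero if $N(x^m)<V/2$.*

*Proof* The last assertions follow from (17), which we prove by induction on $n$. The case $n=m$ is clear. Let $n>m$ and $N(x^n)\ge V$.

For $m\le k<n$, the induction hypothesis gives $\|x^k\|\le3V$. By (8), (10), (13) and Lemma 1,

$$\eta\|s^k\|\le4\sqrt p+\eta(4KA+6\lambda)V\le\gamma V/16,\tag{18}$$

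provided that $V_A$ is large and $\eta$ is small. We may also assume $\sigma\le\gamma V/4$.

Choose $y\in Y$ with $y\cdot x^n=N(x^n)$. Call $k\in[m,n)$ *good* if

$$y\cdot x^k\ge\max\{(1-\gamma)N(x^k),\,V/2\}.$$

Let $k$ be good. Applying (16) to the coordinate vectors gives $y_rx_r^k\ge0$ for every coordinate $r$. Hence

$$y\cdot\nabla P(x^k)=\lambda\sum_r\kappa(x_r^k)\,y_rx_r^k\ge\lambda\kappa(3V)\frac V2\ge\frac\lambda{21}V^{-1/2}.$$

In the expression for $y\cdot d^k$ given by (7), only samples with $y\cdot\xi^j\ne0$ contribute. For these, (16) gives $|x^k\cdot\xi^j|\ge\gamma V/(4\|\xi^j\|)$. By (B2), $|y\cdot d^k|\le AV\cdot o(V^{-3/2})$, where the $o$-term depends only on $g$ and the training set. This is at most $\lambda V^{-1/2}/42$ when $V_A$ is large. Therefore $\eta\,y\cdot e^k\ge\sigma$ for every good $k$.

Let $l$ be the last index in $[m,n)$ that is not good, or $l=m$ if all are good. We have $y\cdot s^l\ge-2\|s^l\|$. Using $s^k=e^k+\mu_ks^{k-1}$ and (13), we obtain successively

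$$\eta\,y\cdot s^k\ge\sigma-2^{1+l-k}\eta\|s^k\|\qquad(l<k<n).$$

Summing over the steps from $l$ to $n$ and using (18) gives

$$V\le N(x^n)=y\cdot x^n\le y\cdot x^l+\gamma V/2-\sigma(n-l).\tag{19}$$

If $l=m$, this proves (17). Otherwise $l$ is not good, while (19) shows that $N(x^l)\ge y\cdot x^l\ge V/2$. Hence

$$y\cdot x^l<(1-\gamma)N(x^l)\le N(x^l)-\gamma V/2.$$

Now (19) gives $V\le N(x^n)\le N(x^l)-\sigma(n-l)$. So the second alternative of (17) holds at $l$, and therefore also at $n$. □

We next measure the activity of an output weight up to an integer time $T\ge1$. For dyadic $U$, let $X_i(U)$ be the number of *crossings* of $[U,2U]$ by $|v_i|$. A crossing is an interval $[t,t']\subset[1,T+1]$ such that $U<|v_i|<2U$ on $(t,t')$ and $\{|v_i(t)|,|v_i(t')|\}=\{U,2U\}$. Define the finite quantities

$$S_i=\sum_{n=1}^Th(v_i^n)+\frac1\eta\sum_{U\text{ dyadic}}U^{3/2}X_i(U),\qquad S=\sum_{i=1}^qS_i.$$

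The following lemma bounds the activity of a hidden unit by that of its output weight.

**Lemma 5** *Let $A$ be dyadic, and let $\eta$ be small enough for Lemma 4 to hold with $A$ and with $1$. For $i\ge1$, with $C$ independent of $A$ and $T$,*

$$\#\{1\le n\le T:N(w_i^n)\ge V_A\}\le C\bigl(A^{-1/2}S_i+\|w_i^1\|^2/\eta\bigr),\tag{20}$$

$$\sum_{n=1}^T\min\{1,H(w_i^n)\}\le C\bigl(S_i+(\|w_i^1\|^2+P(w_i^1))/\eta\bigr).\tag{21}$$

*Proof* Write $x^n=w_i^n$. For dyadic $U$, split $\{1\le n\le T:|v_i^n|\le2U\}$ into maximal sets of consecutive integers. Call such a set a *$U$-run* if $|v_i^n|\le U$ at one of its points. A $U$-run that does not start at $1$ is preceded by a time at which $|v_i|>2U$, so it determines a crossing. Different runs determine different crossings. Hence there are at most $X_i(U)$ such runs.

We first prove (20). Since $h(x)\ge\frac12|x|^{1/2}$ for $|x|\ge1$, at most $2A^{-1/2}S_i$ times have $|v_i^n|>A$. Every other time counted in (20) has $V\le N(x^n)<2V$ for some dyadic $V\ge V_A$, and lies in an $AV$-run. Apply Lemma 4 from the first time in that run at which $N\le2V$. The run contains at most $CV^{3/2}/\eta$ of these times. If it starts at $1$, it contains none unless $V\le2N(x^1)$. The total is at most

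$$\frac C\eta\sum_{V\text{ dyadic}}V^{3/2}X_i(AV)+\frac C\eta\sum_{\substack{V\text{ dyadic}\\V\le2N(x^1)}}V^{3/2}\le CA^{-3/2}S_i+\frac{C\|x^1\|^2}\eta.$$

This proves (20).

For (21), the times with $|v_i^n|>1$ or $N(x^n)\ge V_1$ are covered by the count just made, with $A=1$. All other times lie in $1$-runs. In such a run, let $m$ be the first time with $N(x^m)<V_1$, and let $m'$ be the last time of the run.

Lemma 4 gives $\|x^n\|\le3V_1$ on $[m,m']$. On this interval, therefore,

$$\lambda^2\kappa(3V_1)H(x^n)\le\|\nabla P(x^n)\|^2\le2\|s^n\|^2+2\|d^n\|^2.$$

Also $\|d^n\|^2\le K^2(v_i^n)^2\le Ch(v_i^n)$, because $|v_i^n|\le2$. By (14),

$$\sum_{n=m}^{m'}H(x^n)\le C\sum_{n=m}^{m'}h(v_i^n)+\frac{CP(x^m)}\eta.$$

Lemma 1 gives $P(x^m)\le C$. So the last terms, summed over the runs that do not start at $1$, are at most $CX_i(1)/\eta\le CS_i$. For a run that starts at $1$, either $m=1$ or $\|x^1\|\ge\frac12$. In both cases $P(x^m)\le P(x^1)+C\|x^1\|^2$. Summing over the runs proves (21). □

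We now prove **Theorem 1** in six steps.

**Step 1.** With $s^n=-\Delta w_0^n/\eta$, we show that

$$S\le C\Bigl(T+\sum_{n=1}^T\|s^n\|+\eta\sum_{n=1}^T\|s^n\|^2+\frac Z\eta\Bigr).\tag{22}$$

*Proof* Define $\psi=0$ on $[0,1]$, and for dyadic $U$ put

$$\psi(x)=U^{-1/2}\min\{x-U,\,2U-x\}\qquad(U\le x\le2U).$$

Then $\psi$ is $1$-Lipschitz, $\psi(|x|)\le\min\{|x|,h(x)\}$, and $\int_U^{2U}\psi=U^{3/2}/4$.

The set $\{t\in[1,T+1]:\psi(|v_i(t)|)>0\}$ has finitely many components. On each component $I$, put $z_i(t)=\pm\psi(|v_i(t)|)$, with one sign chosen so that $\int_Iz_iv_i'\,dt\ge0$. Put $z_i=0$ elsewhere. Then $z_i$ is continuous and piecewise linear, with $|z_i'|\le|v_i'|$. The interior of a crossing of $[U,2U]$ is one of these components and contributes $U^{3/2}/4$. Thus

$$\int_1^{T+1}z_iv_i'\,dt\ge\frac14\sum_UU^{3/2}X_i(U).$$

Let $y=v+\delta z$, where $\delta=\lambda/(2K+2\lambda)$. Then $\|y\|\le2\|v\|$, and $\|y(t)-y(n)\|\le2\eta\|s^n\|$ on $[n,n+1]$. By (8) and the bounds on $\psi$,

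$$y(n)\cdot e^n\ge\lambda H(v^n)-K-\delta(K+\lambda)H(v^n)=\tfrac\lambda2H(v^n)-K.$$

If the left side is negative, then $H(v^n)<2K/\lambda$, and (12) bounds $\|y(n)\|$ by a constant $\rho$. So $y(n)\cdot e^n\ge-\rho\|e^n\|$ in all cases. Finally,

$$\int_1^{T+1}y\cdot v'\,dt\ge-\tfrac12\|v^1\|^2+\frac\delta4\sum_i\sum_UU^{3/2}X_i(U).$$

Substituting these bounds into (15) gives (22). □

**Step 2.** Let $g(0)=0$. We show that $E(W^{n_*})\le E_*$ for a constant $E_*$ and some $n_*\le CZ/\eta$.

*Proof* Let $T\ge Z/\eta$, and put $Q^n=\sum_{i\ge1}\min\{1,H(w_i^n)\}$. Summing (21) over $i$ gives

$$\sum_{n=1}^TQ^n\le C(S+T).$$

By (8) and (12),

$$\|L_{w_0}(W^n)\|^2\le K^2\sum_{i\ge1}\min\{1,\|w_i^n\|^2\}\le2K^2Q^n.$$

So (14), applied to the block $w_0$, gives $\sum_{n=1}^T\|s^n\|^2\le C(S+T)$. Inserting this into (22) yields

$$S\le C\bigl(T+\sqrt{T(S+T)}+\eta(S+T)\bigr).$$

For small $\eta$ it follows that $S\le CT$.

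Together with (20), this gives a constant $C'\ge1$, independent of $A$ and $T$, such that

$$\sum_{n=1}^T\bigl(H(v^n)+Q^n\bigr)\le C'T,$$

$$\#\bigl\{1\le n\le T:\max_{i\ge1}N(w_i^n)\ge V_A\bigr\}\le C'\bigl(A^{-1/2}T+Z/\eta\bigr).$$

Fix a dyadic $A\ge(4C')^2$, take $\eta$ small enough for this $A$, and let $T=\lceil4C'Z/\eta\rceil$. At least $T/2$ times then have $N(w_i^n)<V_A$ for all $i\ge1$. At one of these times, which we call $n_*$, we also have $H(v^{n_*})+Q^{n_*}\le2C'$.

At time $n_*$, Lemma 1 gives $H(w_i)\le4pV_A^2$, and hence $H(w_i)\le4pV_A^2\min\{1,H(w_i)\}$. Therefore

$$E(W^{n_*})\le K+2\lambda H(W^{n_*})\le K+16\lambda pV_A^2C'=:E_*.\qquad\square$$

**Step 3.** Let $g(0)\ne0$. We show that there is $n_*\le CZ/\eta$ such that $\|v^n\|\le C$ for all $n\ge n_*$.

*Proof* In this case smallness of $\eta$ makes $\eta q$ small. By (12), there is a constant $R\ge1$ such that $\lambda H(v)-K\ge2$ whenever $\|v\|\ge R$.

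Suppose that $\|v^k\|\ge R$ for $m\le k\le n$. Then $v^k\cdot e^k\ge2$, so (15) applies with $y=v$ and $\rho=0$. By (8), (10), (12) and (14),

$$\sum_{k=m}^n\|s^k\|^2\le\frac{K^2q}{\theta^2}(n-m+1)+\frac{2\|v^m\|^2}{\theta\eta^2}.$$

If $5\eta qK^2\le\theta^2$, then (15) gives

$$\|v^{n+1}\|^2+2\eta(n-m+1)\le(3+20/\theta)\|v^m\|^2.\tag{23}$$

Taking $m=1$ shows that $\|v^{n_*}\|<R$ for some $n_*\le CZ/\eta$. A step from the ball $\|v\|<R$ has length at most $2\eta(K\sqrt q+2\lambda MR)\le C$. So every later excursion from the ball starts at a point of norm at most $C$, and (23) bounds the whole excursion. □

**Step 4.** We prove (i) and (ii).

*Proof* The Hessian of $L$ is

$$\nabla^2L=\sum_j\bigl(g_j''(t_j)\nabla t_j\nabla t_j^T+g_j'(t_j)\nabla^2t_j\bigr).$$

The matrix $\nabla^2t_j$ is block diagonal, with one block of norm at most $C(1+|v_i|)$ for each hidden unit. Also $\|\nabla t_j\|^2\le\sum_ig(w_i\cdot\xi^j)^2+C\|v\|^2$. Hence

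$$\|\nabla^2L\|\le C(q+\|v\|^2)\ \text{ always},\qquad\|\nabla^2L\|\le C(1+\|W\|^2)\ \text{ if }g(0)=0.\tag{24}$$

Suppose that $\eta\|\nabla^2L\|\le\theta$ on the segment $[W^n,W^{n+1}]$. Taylor's formula, $F''\le2M$, (10) and (13) then give

$$E(W^n)-E(W^{n+1})\ge\frac\theta{2\eta}\|\Delta W^n\|^2\ge\frac{\theta\eta}2\|E_W(W^n)\|^2.\tag{25}$$

If $g(0)\ne0$, the supposition holds for all $n\ge n_*$, by Step 3, (24) and the smallness of $\eta q$.

If $g(0)=0$ and $E(W^n)\le E_*$, then (12) gives $\|W^n\|\le C$. By (8), (10), (12) and (13),

$$\|\Delta W^n\|\le2\eta(K+2\lambda M)\|W^n\|\le C.$$

So (24) verifies the supposition for small $\eta$, and (25) gives $E(W^{n+1})\le E_*$. By Step 2 and induction, (25) and the bounds $E(W^n)\le E_*$ and $\|W^n\|\le C$ hold for all $n\ge n_*$.

In both cases we have obtained (9). The sublevel sets of $E$ are bounded by (12), so $\{W^n\}$ is bounded. Summing (25) gives

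$$\sum_{n\ge n_*}\|E_W(W^n)\|^2\le\frac{2E(W^{n_*})}{\theta\eta}.$$

The remaining claims of (i) and (ii) follow. □

**Step 5.** We prove (iii).

*Proof* By (i) and (13), the sequence is bounded, $\Delta W^n\to0$, and every cluster point is stationary. The first two facts make the set of cluster points connected. If this set is finite, the sequence converges.

Now let $g$ be analytic, and let $W^*$ be a cluster point. We follow the argument of Absil et al. (2005). The function $E$ is $C^1$ and subanalytic, being the sum of an analytic function and a continuous semialgebraic function. For such a function, the Łojasiewicz inequality (Bolte et al. 2007, Theorem 3.1) provides $\nu\in(0,1)$, $b>0$ and a ball about the stationary point $W^*$ on which

$$|E(W)-E(W^*)|^\nu\le b\|E_W(W)\|.$$

For $n\ge n_*$, the numbers $D_n=E(W^n)-E(W^*)$ decrease to zero. If one of them vanishes, (25) shows that the sequence is eventually constant. Otherwise, (13) and (25) give $D_n-D_{n+1}\ge\frac\theta2\|\Delta W^n\|\,\|E_W(W^n)\|$. Whenever $W^n$ lies in the ball, concavity then gives

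$$D_n^{1-\nu}-D_{n+1}^{1-\nu}\ge(1-\nu)D_n^{-\nu}(D_n-D_{n+1})\ge\frac{(1-\nu)\theta}{2b}\|\Delta W^n\|.$$

Start at an index for which $\|W^n-W^*\|$ and $D_n$ are sufficiently small. Summing this inequality shows inductively that all later iterates stay in the ball and that $\sum\|\Delta W^n\|<\infty$. Hence $W^n\to W^*$. □

**Step 6.** We prove (iv).

*Proof* Let $E_W(W)=0$. By (8), $\lambda H(v)=-v\cdot L_{w_0}\le K$. If $|v_i|\ge a$, then $\lambda/(2|v_i|^{1/2})=|L_{w_{i0}}|\le K$, so $h(v_i)\ge\lambda/(4K)$. Lower bounds of this kind are due to Chen et al. (2010). It follows that at most $4K^2/\lambda^2$ units have $|v_i|\ge a$.

Now let $|v_i|<a$. Since $a^2\le a^{3/2}<\lambda^2/(4K^2)$, (8) gives $\lambda H(w_i)\le K|v_i|<\lambda/2$. By (12), $\|w_i\|<1$. As $\kappa\ge\frac12$ on $[-1,1]$, stationarity and (8) give

$$\frac\lambda2\|w_i\|\le K|v_i|,\qquad\frac{\lambda|v_i|}{2a^{3/2}}\le\lambda|F'(v_i)|\le K\|w_i\|.$$

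Hence $\lambda^2|v_i|\le4K^2a^{3/2}|v_i|$. This forces $v_i=0$, and then $w_i=0$. □

Steps 1–6 prove Theorem 1.
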